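# How fast can distortion decrease with the embedding dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections embed any Euclidean data set into $k$ dimensions with $\sigma$-distortion $\mathcal O(1/k)$, and this rate is optimal in general. We determine which subsets of Hilbert space admit a better rate, uniformly over all distributions on the set, and how much better it can be. Such a rate exists if and only if the set is doubling. For every $\alpha>0$, the rate is $\mathcal O(k^{-1-4\alpha})$ if and only if every ball of the set lies within $\mathcal O(k^{-\alpha})$ times its radius of a $k$-dimensional affine subspace. In particular, the worst case over subsets of intrinsic dimension $s$ is $\Theta(k^{-1-4/s})$, for every $s>0$. Over the same class, linear maps achieve only $\Theta(1/k)$. For $s>4$ and distributions without atoms, a simple nonlinear map learned from $k/2$ sample points attains the optimal rate on unseen data.

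## 1 Introduction

A common belief in machine learning is that data of low intrinsic dimension can be represented more faithfully in few coordinates than other data. Chennuru Vankadara and von Luxburg (2018) asked for a measure of distortion that reflects this belief, with guarantees that do not deteriorate as the sample grows. They proposed the $\sigma$-distortion, the variance of the normalized ratios between new and original distances. They showed that doubling spaces embed in constant dimension with constant $\sigma$-distortion, and observed in simulations that the distortion falls as the embedding dimension grows.

Later work makes it less clear what intrinsic dimension contributes. For *all* Euclidean data, a random projection into $\mathbb R^k$ has $\sigma$-distortion $\mathcal O(1/k)$, and no method does better in general (Bartal, Fandina, and Neiman, 2019; Bartal, Fandina, and Larsen, 2022). Constant distortion in constant dimension therefore does not distinguish simple Euclidean data from complex data. The difference has to be sought in the rate at which the distortion decreases.

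In this paper we identify that rate. For each individual subset of Hilbert space, the polynomial decay of the optimal $\sigma$-distortion is determined by how well its balls can be approximated by affine subspaces. The upper and lower bounds match up to constant factors. The following table summarizes the results. Each entry refers to the best embedding into $\mathbb R^k$ for the worst distribution on the space (see Section 3.1 for definitions).

| Data space | $\sigma$-distortion |
|:--|:--:|
| Any space not isometric to a subset of Hilbert space | bounded away from $0$ |
| Any subset of Hilbert space that is not doubling | $\Theta(1/k)$ |
| Any subset with local widths $\Theta(k^{-\alpha})$, $\alpha>0$ | $\Theta(k^{-1-4\alpha})$ |
| Worst $s$-dimensional subset | $\Theta(k^{-1-4/s})$ |
| Worst $s$-dimensional patch of smoothness $\beta\ge1$ | $\Theta(k^{-1-4\beta/s})$ |
| Worst $s$-dimensional subset, linear maps only | $\Theta(1/k)$ |

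## 2 Existing guarantees

We compare results by the dimension needed for relative error $\delta$. A root mean square error $\delta$ corresponds to a $\sigma$-distortion of order $\delta^2$.

**General Euclidean data:** Dimension $\Theta(\delta^{-2})$ is necessary and sufficient for $\sigma$-distortion, stress and average distortion, by the two papers of Bartal et al. cited above.

**Random projections of simple data:** Guarantees for manifolds (Baraniuk and Wakin, 2009) and for nearest neighbors in doubling sets (Indyk and Naor, 2007) do not depend on the sample size. They retain the factor $\delta^{-2}$.

**Worst case distortion:** Lang and Plaut (2001) asked whether doubling subsets of Hilbert space embed in finite dimension with bounded worst case distortion. A recent preprint gives a counterexample (OpenAI, 2026). If distances are first raised to a power below one, dimension $\tilde{\mathcal O}(\delta^{-3})$ suffices for a fixed doubling constant (Gottlieb and Krauthgamer, 2015; Bartal, Recht, and Schulman, 2011). For Wilson's helix, the line with metric $\sqrt{|z-z'|}$, Kahane (1981) obtains dimension $\mathcal O(1/\delta)$.

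For $\sigma$-distortion and $s$-dimensional subsets of Hilbert space, we show that the answer is $\Theta(\delta^{-2s/(s+4)})$. We are not aware of an earlier bound that improves on the exponent $2$ for all doubling subsets, or of an earlier converse for individual sets.

## 3 Rates of distortion

### 3.1 Definitions

Let $(X,d)$ be a separable metric space with at least two points. Balls $B(c,t)$ are closed subsets of $X$ with center in $X$. Let $H$ be the separable infinite-dimensional Hilbert space, with norm $|\cdot|$.

**$\sigma$-distortion:** Let $P$ be a Borel probability distribution on $X$ that is not a point mass, and let $\Pi$ be $P\times P$ conditioned on $x\ne y$. For a Borel map $f$ into a Euclidean space, put $\rho_f(x,y)=|f(x)-f(y)|/d(x,y)$. If $0<\mathbb E_\Pi\rho_f<\infty$, define

$$\Phi_\sigma(f)=\mathbb E_\Pi\Big(\frac{\rho_f}{\mathbb E_\Pi\rho_f}-1\Big)^2,\qquad\text{and let}\qquad \sigma_k(X)=\sup_P\ \inf_{f:X\to\mathbb R^k}\Phi_\sigma(f).$$

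For the uniform distribution on a finite set, $\Phi_\sigma$ agrees with the original definition. For other distributions we normalize by the mean under $\Pi$ instead of the unweighted mean. All our lower bounds use uniform distributions on finite sets. We do not require $f$ to be injective, since on a finite set an arbitrarily small perturbation achieves this.

Minimizing a quadratic gives

$$\frac{\Phi_\sigma(f)}{1+\Phi_\sigma(f)}=\min_{a\ge0}\mathbb E_\Pi(a\rho_f-1)^2\le \mathbb E_\Pi(\rho_f-1)^2\le\mathbb E_\Pi(\rho_f^2-1)^2.\tag{1}$$

Hence our rates also describe the optimal value of $\mathbb E_\Pi(\rho_f-1)^2$, the Kamada–Kawai objective of multidimensional scaling.

**Intrinsic dimension:** $X$ is *$\lambda$-doubling* if each ball is covered by $\lambda$ balls of half the radius. It is *$(A,s)$-dimensional* if, for all $0<\delta\le1$, each ball of radius $t$ is covered by at most $A\delta^{-s}$ balls of radius $\delta t$. A $\lambda$-doubling space is $(\lambda,\log_2\lambda)$-dimensional.

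**Local widths:** For $X\subset H$, let

$$w_k(X)=\sup_{c\in X,\ t>0}\ \inf_{\dim V\le k}\ \sup_{x\in B(c,t)}\frac{\operatorname{dist}(x-c,V)}{t},$$

where $V$ ranges over linear subspaces. This is a worst case version of the residual in multiscale PCA (Little, Maggioni, and Rosasco, 2017). Both $\sigma_k$ and $w_k$ are nonincreasing in $k$, and $w_k\le1$.

**Smooth patches:** For an integer $s\ge1$ and $\beta\ge1$, an *$(s,\beta,L)$-patch* is the image of a map $\phi:[0,1]^s\to H$ with Hölder $C^\beta$ norm at most $L$ and $|\phi(z)-\phi(z')|\ge|z-z'|/L$.

### 3.2 Theoretical results: local widths determine the rate

The first theorem sorts all spaces into three classes. The proofs are in the supplement.

**Theorem 1 (Random projections can be beaten exactly on doubling sets).** *There is an absolute constant $c>0$ such that the following hold.*

*(a) If $X$ is not isometric to a subset of $H$, then $\inf_k\sigma_k(X)>0$.*

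*(b) If $X\subset H$ is not doubling, then $c/k\le\sigma_k(X)\le2/k$ for all $k$.*

*(c) If $X\subset H$ is $\lambda$-doubling with $\lambda\ge2$, then $\sigma_k(X)\le C(\lambda)\,k^{-1-4/\log_2\lambda}$ for all $k$.*

Part (a) and the upper bound in (b) are elementary and included for completeness. The theorem exhibits a gap: if a subset of $H$ satisfies $\sigma_k<c/k$ for a single $k$, then its distortion decays polynomially faster than $1/k$.

The choice of distortion measure matters here. An equilateral space can be mapped to the vertices of a simplex in $\mathbb R^k$ so that all but a $1/k$ fraction of the pairs are preserved exactly. The $\epsilon$-distortion, which discards an $\epsilon$ fraction of the pairs, does not notice that such a space is high-dimensional.

Our main theorem gives the precise exponent.

**Theorem 2 (Characterization of the rate).** *Let $X\subset H$ and $\alpha>0$. The following are equivalent.*

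*(i) There is $C_1$ such that $w_k(X)\le C_1k^{-\alpha}$ for all $k\ge1$.*

*(ii) There is $C_2$ such that $\sigma_k(X)\le C_2k^{-1-4\alpha}$ for all $k\ge1$.*

*Each constant can be bounded in terms of the other and $\alpha$. Moreover, $w_k(X)=\Theta(k^{-\alpha})$ implies $\sigma_k(X)=\Theta(k^{-1-4\alpha})$.*

For example, Wilson's helix has $w_k=\Theta(k^{-1/2})$, and hence $\sigma_k=\Theta(k^{-3})$. The next theorem treats the usual models of low intrinsic dimension. Its first part also applies to feature maps of spaces that are not Euclidean.

**Theorem 3 (Optimal rates in terms of intrinsic dimension).** *Let $s>0$ and $k\ge1$.*

*(a) Let $X$ be an $(A,s)$-dimensional metric space and let $u:X\to H$ be 1-Lipschitz. For every $P$ there is $f:X\to\mathbb R^k$ with*
$$\mathbb E_\Pi(\rho_f^2-\rho_u^2)^2\le C(A,s)\,k^{-1-4/s}.$$
*If $X\subset H$, then also $\sigma_k(X)\le C(A,s)\,k^{-1-4/s}$.*

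*(b) There are $A,c>0$ depending only on $s$, and a finite $(A,s)$-dimensional set $X\subset H$, such that every $f:X\to\mathbb R^k$ has $|\rho_f-1|\ge c\,k^{-1/2-2/s}$ on at least a quarter of all pairs. In particular, $\sigma_k(X)\ge\frac{c^2}4k^{-1-4/s}$.*

*(c) For integer $s$, every $(s,\beta,L)$-patch satisfies $\sigma_k\le C(s,\beta,L)\,k^{-1-4\beta/s}$. If $L\ge L_0(s,\beta)$, some such patch satisfies $\sigma_k\ge c(s,\beta)\,k^{-1-4\beta/s}$.*

By (b), the worst case exponent cannot be improved by averaging absolute errors, or by discarding a fixed fraction $\epsilon<1/4$ of the pairs. The next theorem shows that it cannot be reached by PCA, random projections, or any other linear method.

**Theorem 4 (Linear maps do not attain these rates).** *There is a set $X\subset H$ that is $(A(s),s)$-dimensional for every $s>0$ and has the following property. For every $k$ there is a finite subset on which every linear map into $\mathbb R^k$ has $\sigma$-distortion at least $1/(17k)$ under the uniform distribution.*

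On this set, Theorem 3 gives nonlinear embeddings whose distortion decays faster than every power of $k$.

### 3.3 A simple embedding that attains the rate from few samples

The embedding behind Theorem 2 is recursive and uses knowledge of $X$ and $P$. For $s>4$ there is a simpler one.

1. Draw $m$ independent landmarks from $P$. Let $\pi$ be the orthogonal projection onto their affine span, and put $r(x)=x-\pi(x)$.
2. Draw an independent Gaussian matrix $G$ with $m$ rows.
3. Project the residual and restore its length:
$$f(x)=\Big(\pi(x),\ |r(x)|\,\frac{Gr(x)}{|Gr(x)|}\Big)\in\mathbb R^{2m}.$$

Here $\pi(x)$ is written in orthonormal coordinates of the span. The second block is zero if $Gr(x)=0$.

**Theorem 5 (Optimal rate on unseen data).** *Let $X\subset\mathbb R^N$ be $(A,s)$-dimensional with $s>4$, let $P$ have no atoms, and let $m\ge7$. With an absolute constant $C$, and in expectation over the landmarks and $G$,*
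$$\mathbb E\,\mathbb E_\Pi(\rho_f-1)^2\le C\,\frac{s}{s-4}\cdot\frac1m\Big(\frac Am\Big)^{4/s}.$$

By (1), the same bound holds for the expectation of $\Phi_\sigma/(1+\Phi_\sigma)$. The method does not need to know $A$ or $s$, and the bound does not depend on $N$.

## 4 Discussion

For Euclidean data, the decay of the $\sigma$-distortion gives a precise form to the belief that simple data are easier to embed. Doubling is exactly the condition for improving on the rate of random projections, and the local widths determine the exponent of the improvement.

The characterization concerns the worst distribution on a given set, so a particular distribution may be easier. The constants in the recursive construction are large, and we have not tested either embedding in experiments. We leave two questions open: how many samples are needed to reach the optimal rate when $s\le4$, and how fast the optimal distortion approaches its positive limit on doubling spaces that are not Euclidean.

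# Supplement

## A Proof of Theorems 1 and 2

### A.1 Elementary facts

**Lemma A.** *Let $X\subset H$.*

*(a) $\sigma_k(X)\le2/k$, even if only linear maps are allowed.*

*(b) If $X$ is $(A,s)$-dimensional, then $w_k(X)\le(A/k)^{1/s}$.*

*(c) If $w_j(X)<1/8$, then $X$ is $17^j$-doubling.*

*Proof.* (a) Let $\chi$ be the length of a $\mathcal N(0,I_k/k)$ vector. Since $\mathbb E\chi^2=1$ and $\mathbb E\chi^4=1+2/k$, Hölder's inequality gives $a:=\mathbb E\chi\ge(1+2/k)^{-1/2}$. Let $f$ project onto the first $N$ coordinates and then apply a $k\times N$ matrix with independent $\mathcal N(0,1/k)$ entries. By dominated convergence, as $N\to\infty$,
$$\mathbb E\,\mathbb E_\Pi(a\rho_f-1)^2\to1-a^2\le\frac2{k+2}.$$
Now use (1).

(b) We may assume $k\ge A$. Cover $B(c,t)$ by at most $k$ balls of radius $(A/k)^{1/s}t$ with centers $c_i$, and let $V$ be spanned by the vectors $c_i-c$.

(c) Each $B(c,t)$ lies within $t/8$ of a Euclidean ball of radius $t$ and dimension at most $j$. That ball has a $t/8$-net of size at most $17^j$. So $B(c,t)$ is a union of at most $17^j$ sets of diameter at most $t/2$. $\square$

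### A.2 Cutting a measure into light cells

The next lemma iterates a standard separator argument for doubling spaces (see Har-Peled and Mendel, 2006).

**Lemma B.** *Let $X$ be $\lambda$-doubling, let $0<\theta<1$, and put $\omega=\theta^2/(4\lambda^3)$. Let $\nu$ be a Borel measure of total mass at most $1$ whose atoms all have mass less than $\theta$. There are $M\le\lambda^3/\theta$ balls $B_i=B(c_i,t_i)$ with $t_i>0$ such that each of the following sets has mass at most $\theta$:*

- *the cells $Y_i=B_i\setminus\bigcup_{j<i}B_j$ for $1\le i\le M$, and $Y_{M+1}=X\setminus\bigcup_iB_i$;*
- *the union of shells $Y_0=\bigcup_i\{x:|d(x,c_i)-t_i|<\omega t_i\}$.*

*Proof.* Let $\nu'$ be the restriction of $\nu$ to the complement of the balls chosen so far. Stop if $\nu'(X)\le\theta$. Otherwise let $t^*<\infty$ be the infimum of the radii of balls of $\nu'$-mass greater than $\theta$.

We have $t^*>0$. Indeed, given a sequence of such balls with radii tending to zero, some point lies in infinitely many of them, because $\nu'$ is finite. That point would be an atom of mass at least $\theta$.

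Some ball of radius $2t^*$ has $\nu'$-mass greater than $\theta$. By doubling, some ball $B(c,t^*/4)$ has $\nu'$-mass greater than $\theta/\lambda^3$. Thus
$$\theta/\lambda^3<\nu'(B(c,t))\le\theta\qquad\text{for all }t\in[t^*/4,\,t^*/2].$$
If $t$ is uniform in this interval, any given point lies in the corresponding shell with probability at most $4\omega$. Choose $t$ so that the shell has $\nu$-mass at most $4\omega$, and add $B(c,t)$ to the list. The process stops after at most $\lambda^3/\theta$ steps, so $\nu(Y_0)\le4\omega M\le\theta$. $\square$

### A.3 The upper bound

Fix a $\lambda$-doubling space $X$ and constants $A,\alpha>0$. Call $u:X\to H$ *admissible* if it is 1-Lipschitz and, for every ball $B(c,t)$ and integer $j\ge0$, some subspace $V$ of dimension at most $j$ satisfies
$$\operatorname{dist}(u(x)-u(c),V)\le A(j+1)^{-\alpha}t\qquad\text{for all }x\in B(c,t).$$
Translations and orthogonal projections of admissible maps are admissible. For a finite measure $\mu$ and a function $e$ of two points, write
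$$\|e\|_\mu^2=\iint_{x\ne y}\frac{e(x,y)^2}{d(x,y)^4}\,d\mu(x)\,d\mu(y).$$

**Proposition C.** *Let $\gamma=\frac12+2\alpha$. There is $K=K(\lambda,A,\alpha)$ with the following property. For every admissible $u$, finite Borel measure $\mu$ and $k\ge1$, there is a Borel map $f:X\to\mathbb R^k$ with $|f(x)|=|u(x)|$ for all $x$, such that*
$$e(x,y)=\langle f(x),f(y)\rangle-\langle u(x),u(y)\rangle\quad\text{satisfies}\quad\|e\|_\mu\le Kk^{-\gamma}\mu(X).$$

We keep a third of the coordinates for an exact projection. The residual is embedded recursively on light cells, which all share a second third. The last third covers the shells between the cells. Shrinking the dimension costs a fixed factor, and making the cells light gains an arbitrarily large one.

Two ingredients are borrowed. Removing leading eigenvectors to reduce a Hilbert–Schmidt norm is the deflation step of trace estimation (Meyer et al., 2021). Gluing with cutoffs whose squares sum to one is the IMS localization technique (Cycon et al., 1987).

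*Proof.* We use induction on $k$, for all $u$ and $\mu$ at once. We may assume $\mu(X)=1$. Put $\theta=16^{-1-\gamma}$. The constants $k_0,C_1,C_2$ below depend only on $\lambda,A,\alpha$, and not on $K$.

**Small dimensions.** For $k<k_0$, take $f=(|u|,0,\dots,0)$. Then
$$0\le e(x,y)\le\tfrac12|u(x)-u(y)|^2\le\tfrac12d(x,y)^2,$$
so the claim holds if $K\ge k_0^\gamma$. Now let $k\ge k_0$.

**Step 1: cutoffs.** Call an atom of $\mu$ heavy if its mass is at least $\theta$. Let $\nu$ be $\mu$ with the heavy atoms removed, and apply Lemma B to $\nu$. Let $\xi_i(x)$ be $(d(x,c_i)-t_i)/(\omega t_i)$, truncated to $[-1,1]$. Put
$$\varphi(x)=\frac\pi2\min\{1,|\xi_1(x)|,\dots,|\xi_M(x)|\},\qquad h_i(x)=\frac{(t_i+d(x,c_i))^2}{t_i}.$$
Then $\cos\varphi$ vanishes outside $Y_0$.

Write $p=d(x,c_i)/t_i$ and $q=d(y,c_i)/t_i$. As a function of $1/(1+p)$, the cutoff $\xi_i$ is $(9/\omega)$-Lipschitz, because it is constant for $p\ge2$. Therefore
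$$|\xi_i(x)-\xi_i(y)|\le\frac9\omega\,\frac{|p-q|}{(1+p)(1+q)}\le\frac9\omega\,\frac{d(x,y)}{\sqrt{h_i(x)h_i(y)}}.$$
Let $\Xi(x,y)=\max_i|\xi_i(x)-\xi_i(y)|$, with $\Xi=0$ if $M=0$. We obtain
$$\frac{\Xi(x,y)^4}{d(x,y)^4}\le\Big(\frac9\omega\Big)^4\sum_{i=1}^M\frac1{h_i(x)^2h_i(y)^2}.\tag{2}$$

**Step 2: the subspace that is kept exactly.** Let $m\ge1$ be an integer, fixed below, and put $\delta=4Am^{-\alpha}$. For each $i\le M$ and integer $l\ge0$, apply admissibility to $B(c_i,2^lt_i)$ with $j=\lfloor m2^{-l/\alpha}\rfloor$. This gives a subspace $V_{il}$ with approximation error at most $Am^{-\alpha}4^lt_i$.

Let $E_0$ be spanned by all $V_{il}$, all $u(c_i)$, and the values of $u$ at the heavy atoms. For any $x$, the least $l$ with $x\in B(c_i,2^lt_i)$ satisfies $4^lt_i\le4h_i(x)$. So, if $Q_0$ is the projection onto $E_0^\perp$, the vectors $z_i(x)=Q_0u(x)/h_i(x)$ have length at most $\delta$.

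The positive operator $\Sigma_i=\int z_i\otimes z_i\,d\nu$ has trace at most $\delta^2$. Enlarge $E_0$ to $E$ by adding $m$ leading eigenvectors of each $\Sigma_i$. Let $Q$ be the projection onto $E^\perp$, and put $r=Qu$. Then $Q\Sigma_iQ$ has trace at most $\delta^2$ and operator norm at most $\delta^2/m$. Since $r/h_i=Qz_i$, for every $i\le M$ we have
$$|r(x)|\le\delta h_i(x),\qquad\iint\frac{\langle r(x),r(y)\rangle^2}{h_i(x)^2h_i(y)^2}\,d\nu\,d\nu=\|Q\Sigma_iQ\|_{\rm HS}^2\le\frac{\delta^4}m.\tag{3}$$
Moreover,
$$\dim E\le\frac1\theta+M\Big(1+\frac m{1-2^{-1/\alpha}}+m\Big)\le C_1m$$
for some $C_1\ge1$. Set $k'=\lfloor k/3\rfloor$ and $m=\lfloor k'/C_1\rfloor$. For a suitable $k_0$ we have $k'\ge k/4$ and $m\ge k/(8C_1)$. Also $\dim E\le k'$ and $m\le k'$.

**Step 3: the map.** For $i=0,\dots,M+1$, apply the induction hypothesis to the admissible map $r$, the measure $\nu|_{Y_i}$ and the dimension $k'$. This gives maps $f_i:X\to\mathbb R^{k'}$ with $|f_i|=|r|$ and errors $e_i$. Let $U_1,\dots,U_{M+1}$ be independent uniformly random orthogonal $k'\times k'$ matrices. For $x\in Y_i$ with $i\ge1$, define
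$$f(x)=\big(u(x)-r(x),\ \ \cos\varphi(x)\,f_0(x),\ \ \sin\varphi(x)\,U_if_i(x)\big)\in E\oplus\mathbb R^{k'}\oplus\mathbb R^{k'}.$$
The target has dimension at most $k$, and $|f|=|u|$. At a heavy atom $r$ vanishes, so $e$ vanishes on every pair containing one. Hence $\|e\|_\mu=\|e\|_\nu$.

**Step 4: the error.** Let $x\in Y_i$ and $y\in Y_j$ with $i,j\ge1$. Abbreviate $a=\sin\varphi(x)\sin\varphi(y)$ and $b=\cos\varphi(x)\cos\varphi(y)$. Then $e=T_1+T_2+T_3+T_4$, where
$$T_1=b\,e_0,\qquad T_2=\mathbf 1_{i=j}\,a\,e_i,$$
$$T_3=-(1-b-\mathbf 1_{i=j}\,a)\,\langle r(x),r(y)\rangle,\qquad T_4=\mathbf 1_{i\ne j}\,a\,\langle U_if_i(x),U_jf_j(y)\rangle.$$

The term $T_1$ is supported on $Y_0\times Y_0$. The term $T_2$ is supported on the disjoint sets $Y_i\times Y_i$, and $\sum_{i\ge1}\nu(Y_i)^2\le\theta$. By induction and the choice of $\theta$,
$$\|T_1\|_\nu+\|T_2\|_\nu\le K(k/4)^{-\gamma}(\theta+\sqrt\theta)\le\tfrac12Kk^{-\gamma}.$$

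The coefficients in $T_3$ and $T_4$ have absolute value at most $2\Xi^2$. To see this, distinguish two cases.

- If $i=j$, then $1-b-a=1-\cos(\varphi(x)-\varphi(y))\le\frac{\pi^2}8\Xi^2$.
- If $i\ne j$, some ball $B_l$ contains exactly one of the two points. Then $|\xi_l(x)|+|\xi_l(y)|\le\Xi$, so $\varphi(x)+\varphi(y)\le\frac\pi2\Xi$. Now use $1-b\le\frac12(\varphi(x)^2+\varphi(y)^2)$ and $a\le\varphi(x)\varphi(y)$.

For $i\ne j$, the inner product in $T_4$ has second moment $|r(x)|^2|r(y)|^2/k'$. Thus (2) and (3) give
$$\|T_3\|_\nu^2\le4M(9/\omega)^4\,\frac{\delta^4}m,\qquad\mathbb E\|T_4\|_\nu^2\le4M(9/\omega)^4\,\frac{\delta^4}{k'}.$$
Since $\delta^4/m=(4A)^4m^{-2\gamma}$, some choice of the matrices has $\|T_3\|_\nu+\|T_4\|_\nu\le C_2k^{-\gamma}$. Taking $K=\max\{k_0^\gamma,2C_2\}$ closes the induction. $\square$

**Corollary D.** *For every admissible $u$, every $P$ and every $k$, there is $f:X\to\mathbb R^k$ with $\mathbb E_\Pi(\rho_f^2-\rho_u^2)^2\le4K^2k^{-1-4\alpha}$.*

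*Proof.* Let $x_0$ be a point of maximal mass $p\ge0$, and translate $u$ so that $u(x_0)=0$. Apply Proposition C to $\mu=P|_{X\setminus\{x_0\}}$. Since lengths are preserved, $\rho_f^2-\rho_u^2=-2e/d^2$, and $e$ vanishes on pairs containing $x_0$. Finally, $(P\times P)(x\ne y)\ge1-p\ge\mu(X)^2$. $\square$

### A.4 The lower bound

We estimate one Gram determinant in two ways. Comparisons of this kind are familiar from the analysis of greedy reduced bases (DeVore, Petrova, and Wojtaszczyk, 2013).

**Lemma E.** *There is an absolute constant $C$ such that, for every $X\subset H$ and $k\ge1$,*
$$w_{2k+3}(X)^{4k+6}\le C^k\prod_{j=1}^k j\,\sigma_j(X).\tag{4}$$

*Proof.* Let $n=2k+3$. We may assume $w_n(X)>0$. Fix $0<w<w_n(X)$. After translating and rescaling, there is a ball $B(0,1)$ that contains, for each subspace of dimension at most $n$, a point at distance greater than $w$ from it. Choose $x_1,\dots,x_n$ in this ball, each at distance greater than $w$ from the span of its predecessors. Their Gram matrix $\Gamma$ has $\det\Gamma\ge w^{2n}$. Let $\kappa_1\ge\dots\ge\kappa_n$ be its eigenvalues, and put $d_{ab}=|x_a-x_b|\le2$.

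Fix $j\le k$ and $\tau>\sigma_j(X)$. For the uniform distribution on these points, some map $f$ into $\mathbb R^j$ has $\mathbb E_\Pi(\rho_f-1)^2\le\tau$. The $n\times n$ array of errors $|f(x_a)-f(x_b)|-d_{ab}$ has root mean square at most $2\sqrt\tau$. So does one of its rows, say row $a_*$.

Let $y_a$ be the point nearest to $f(x_a)$ in the Euclidean ball of radius $2$ around $f(x_{a_*})$. Then $|y_a-f(x_a)|$ is at most the absolute error of the pair $(a_*,a)$. Hence $|y_a-y_b|-d_{ab}$ has root mean square at most $6\sqrt\tau$. Since $|y_a-y_b|+d_{ab}\le6$, the matrix
$$\tilde\Gamma_{ab}=\tfrac12\big(|x_a|^2+|x_b|^2-|y_a-y_b|^2\big)$$
satisfies $\|\Gamma-\tilde\Gamma\|_{\rm HS}\le18n\sqrt\tau$.

This matrix has the form $g_a+g_b+\langle y_a,y_b\rangle$, so its rank is at most $j+2$. Letting $\tau\downarrow\sigma_j$, the Eckart–Young theorem gives $\sum_{i>j+2}\kappa_i^2\le(18n)^2\sigma_j$. In particular,
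$$\kappa_{2j+2}\,\kappa_{2j+3}\le\kappa_{2j+2}^2\le(18n)^2\sigma_j/j.$$
Also $\kappa_1\le\operatorname{tr}\Gamma\le n$. Multiplying these bounds,
$$w^{2n}\le\det\Gamma\le n^3\,\frac{(18n)^{2k}}{(k!)^2}\prod_{j=1}^kj\sigma_j.$$
Now use $n\le5k$ and $k!\ge(k/e)^k$, and let $w\uparrow w_n(X)$. $\square$

**Corollary F.** *Let $X\subset H$ and $\alpha\ge0$, and suppose that $\sigma_j(X)\le bj^{-1-4\alpha}$ for all $j$.*

*(a) $w_k(X)\le C(b,\alpha)\,k^{-\alpha}$ for all $k\ge1$.*

*(b) If $w_{4k+3}(X)\ge ak^{-\alpha}$ for some $k$ and $a>0$, then $\sigma_k(X)\ge c(a,b,\alpha)\,k^{-1-4\alpha}$ for this $k$.*

*Proof.* We have $\prod_{j\le k}j\sigma_j\le(be^{4\alpha}k^{-4\alpha})^k$. For (a), take the $(4k+6)$-th root of (4), and use that $k^{1/k}$ is bounded and $w_k$ is nonincreasing.

For (b), apply (4) with $2k$ in place of $k$, and use $j\sigma_j\le2k\sigma_k$ for $k<j\le2k$. Taking $k$-th roots gives
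$$(ak^{-\alpha})^{8+6/k}\le C^2\,be^{4\alpha}k^{-4\alpha}\cdot2k\sigma_k,$$
which implies the claim. $\square$

### A.5 Conclusion

*Proof of Theorem 2.* Assume (i). By Lemma A(c), $X$ is doubling with a constant depending only on $C_1$ and $\alpha$. The inclusion $X\to H$ is admissible with $A=2^{\alpha+1}\max\{C_1,1\}$. Corollary D and (1) give (ii) as soon as $4K^2k^{-1-4\alpha}\le1/2$. Lemma A(a) covers the remaining values of $k$. The converse is Corollary F(a), and the last assertion follows from Corollary F(b). $\square$

*Proof of Theorem 1.* (a) Fix $x_0\in X$. If the kernel $\frac12(d(x,x_0)^2+d(y,x_0)^2-d(x,y)^2)$ were positive semidefinite, $X$ would embed isometrically in $H$. So it fails to be positive semidefinite on some finite set containing $x_0$. Take the uniform distribution on that set. Along any sequence of Euclidean embeddings with $\mathbb E_\Pi\rho_f=1$ and $\Phi_\sigma\to0$, all ratios would tend to $1$. The kernel would then be a limit of Gram matrices, a contradiction.

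(b) The upper bound is Lemma A(a). By Lemma A(c), $w_j\ge1/8$ for all $j$. Apply Corollary F(b) with $\alpha=0$, $a=1/8$ and $b=2$.

(c) Combine Lemma A(b) with Theorem 2. $\square$

## B Proofs of Theorems 3, 4 and 5

### B.1 Theorem 3

**(a)** The space $X$ is doubling. As in Lemma A(b), the vectors $u(c_i)-u(c)$ given by a cover of $B(c,t)$ show that $u$ is admissible with exponent $\alpha=1/s$ and a constant depending only on $A$ and $s$. Apply Corollary D. The second statement follows from Lemma A(b) and Theorem 2.

**(b)** We use Warren's (1968) bound in the form given by Alon (1995): $N$ real polynomials of degree at most $2$ in $\ell\le N$ variables produce at most $(16eN/\ell)^\ell$ sign vectors in $\{-1,0,1\}^N$.

Let $n=2^l$ satisfy $Ck\le n<2Ck$ for a large absolute constant $C$. Put $\delta=n^{-1/s}$ and $N=\binom n2$. With orthonormal vectors indexed by binary words, define for $a,b\in\{0,1\}^l$
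$$y_a=\sum_{i=1}^l2^{-i/s}e_{a_1\dots a_i},\qquad D_{ab}=|y_a-y_b|^2+2\delta^2.$$
As $(f_a)$ ranges over $(\mathbb R^k)^n$, the $N$ numbers $D_{ab}-|f_a-f_b|^2$ produce at most $(8en/k)^{nk}$ sign vectors.

Let $S$ be a symmetric matrix with zero diagonal and independent uniform signs above it. By Hoeffding's inequality, a fixed sign vector agrees with $S$ on at least three quarters of the pairs with probability at most $e^{-N/8}$. For large $C$, the union bound over all the sign vectors is less than $1/2$. By the standard bound for random sign matrices, $\|S\|_{\rm op}\le C_0\sqrt n$ with probability at least $1/2$, for an absolute $C_0$. Fix an $S$ that obeys this norm bound and differs from each of the sign vectors on at least a quarter of the pairs.

The matrix $I+S/(C_0\sqrt n)$ is the Gram matrix of unit vectors $v_a$. Let $X$ consist of the points $x_a=(y_a,\delta v_a)$. If $a$ and $b$ first differ in position $i$, then $|x_a-x_b|$ is comparable to $2^{-i/s}$, with constants depending only on $s$. Fixing $j$ further digits splits a set of words into at most $2^j$ parts and reduces this scale by the factor $2^{-j/s}$. So $X$ is $(A(s),s)$-dimensional, and its diameter is bounded in terms of $s$.

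For $a\ne b$,
$$|x_a-x_b|^2=D_{ab}-\eta S_{ab},\qquad\eta=\frac{2\delta^2}{C_0\sqrt n}=\Theta(k^{-1/2-2/s}).$$
Whenever the sign of $D_{ab}-|f(x_a)-f(x_b)|^2$ differs from $S_{ab}$, the squared distance is wrong by at least $\eta$. For every $f$, this happens on at least a quarter of the pairs. On these pairs $|\rho_f^2-1|\ge\eta/\operatorname{diam}(X)^2$. The claim follows from $|\rho-1|\ge\min\{1,|\rho^2-1|/3\}$. For the bound on $\sigma_k$, rescale $f$ so that $\mathbb E_\Pi\rho_f=1$.

**(c)** The preimage of $B(c,t)$ lies in a subcube of side $\ell\le\min\{1,2Lt\}$. Divide it into $n^s$ equal cubes. On each of them, a Taylor polynomial of degree $\lceil\beta\rceil-1$ approximates $\phi$ within $C(\ell/n)^\beta\le C'tn^{-\beta}$. The coefficients of these polynomials, together with $c$, span $\mathcal O(n^s)$ dimensions. Thus $w_k=\mathcal O(k^{-\beta/s})$, and Theorem 2 gives the upper bound.

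For the lower bound we use the following fact, which follows by summing the squared lengths of the projections.

> (∗) Given at least $2j$ orthogonal vectors of length $\ell$, every $j$-dimensional subspace is at distance at least $\ell/\sqrt2$ from one of them.

Let $g$ be a smooth function with compact support in $(0,1)^s$ and value $1$ at the center. Let $n$ be the least integer with $n^s\ge2(4k+3)$, and put
$$\phi(z)=\Big(z,\ n^{-\beta}\sum_{i\in\{0,\dots,n-1\}^s}g(nz-i)\,e_i\Big).$$
This is an $(s,\beta,L_0)$-patch with $L_0$ independent of $n$, and $\phi(0)=0$. At the centers of the $n^s$ grid cubes, the second components are orthogonal and have length $n^{-\beta}$. By (∗), $w_{4k+3}\ge ak^{-\beta/s}$ with $a=a(s,\beta)>0$. Corollary F(b) and the upper bound finish the proof. $\square$

**Wilson's helix.** The helix is $(2,2)$-dimensional, so $w_k\le\sqrt{2/k}$. Its increments over $2k$ equal subintervals of $[0,1]$ are orthogonal and have length $(2k)^{-1/2}$. By (∗), $w_k\ge1/(4\sqrt k)$. This verifies the example after Theorem 2.

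### B.2 Theorem 4

We place different directions at different scales, as in Remark 4.1 of Indyk and Naor (2007). Let $X=\{x_i=4^iv_i:i\ge1\}$ for unit vectors $v_i$. If a ball of radius $t$ contains at least two points, its largest index $i$ satisfies $4^i\le\frac43t$. All but $\mathcal O(1+\log(1/\delta))$ of its points therefore have norm at most $\delta t/2$. So $X$ is $(A(s),s)$-dimensional for every $s>0$, whatever the $v_i$ are.

Shifting all indices only rescales a set of these points. It therefore suffices to construct one finite block of directions for each $k$ and to concatenate the blocks.

Let $v_1,v_2,\dots$ be equidistributed on the unit sphere of $\mathbb R^{2k}$, and take a uniformly random pair $j<i\le n$. The direction of $x_i-x_j$ is within $2\cdot4^{j-i}$ of $v_i$, and $i-j\to\infty$ in probability as $n\to\infty$. The index $i$ has weights proportional to $i-1$, which preserve equidistribution by summation by parts. So the direction converges in law to a uniform unit vector $v$.

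For linear maps $T:\mathbb R^{2k}\to\mathbb R^k$ of operator norm $1$, the functions $|Tv|$ and $|Tv|^2$ are uniformly Lipschitz, and $\mathbb E|Tv|$ is bounded below. Hence, uniformly in $T$,
$$1+\Phi_\sigma(T)\to\frac{\mathbb E|Tv|^2}{(\mathbb E|Tv|)^2}.$$
Project $v$ onto a $k$-dimensional subspace containing the rows of $T$. The length $R$ of this projection is independent of its direction, so the limit is at least $\mathbb ER^2/(\mathbb ER)^2$. The variable $R^2$ has law $\mathrm{Beta}(k/2,k/2)$, with mean $1/2$ and variance $1/(4(k+1))$. Since $R\le1$, we have $\operatorname{Var}R\ge\frac14\operatorname{Var}R^2$. Thus the limit of $\Phi_\sigma(T)$ is at least $1/(8(k+1))\ge1/(16k)$. A sufficiently large $n$ gives the required block. $\square$

### B.3 Theorem 5

**The projection error.** Using known lengths to reduce the variance of a random projection is an idea of Li, Hastie, and Church (2006). We need the following form of it. Scale $G$ to have entries of variance $1/m$. For unit vectors $a,b$, put $\hat a=Ga/|Ga|$ and $\hat b=Gb/|Gb|$. Then
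$$\mathbb E\big(|\hat a-\hat b|^2-|a-b|^2\big)^2\le C|a-b|^4/m.\tag{5}$$
This is trivial for $a=\pm b$. Otherwise we use the identity
$$|Ga|\,|Gb|\,|\hat a-\hat b|^2=|G(a-b)|^2-(|Ga|-|Gb|)^2.\tag{6}$$
The vectors $G(a-b)$ and $G(a+b)$ are independent, and
$$\big||Ga|-|Gb|\big|\le\frac{|\langle G(a-b),G(a+b)\rangle|}{|G(a+b)|}.$$
The right side is the absolute value of a $\mathcal N(0,|a-b|^2/m)$ variable. So the right side of (6), divided by $|a-b|^2$, is $1+\mathcal O(m^{-1/2})$ in $L^6$. For $m\ge7$ the same holds for $1/|Ga|$ and $1/|Gb|$, by the inverse moments of the chi distribution. Hölder's inequality gives (5).

Apply this to the directions $a,b$ of $r(x),r(y)$. If either residual vanishes, the distance is almost surely preserved. Otherwise
$$|f(x)-f(y)|^2-|x-y|^2=|r(x)||r(y)|\big(|\hat a-\hat b|^2-|a-b|^2\big),$$
and $|r(x)||r(y)||a-b|^2\le\min\{4|r(x)||r(y)|,\,|x-y|^2\}$. Consequently,
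$$\mathbb E_G(\rho_f^2-1)^2\le\frac{C}m\min\{1,Z\}^2,\qquad Z=\frac{|r(x)||r(y)|}{|x-y|^2}.\tag{7}$$

**The size of the residuals.** The landmarks and the two test points form $n=m+2$ exchangeable points, which are almost surely distinct. Condition on this set, so that $(x,y)$ is a uniform ordered pair from it. Fix a nearest neighbor of each point $x$ in the set, and let $\ell_x$ be its distance from $x$. For all but at most $2n$ ordered pairs, the nearest neighbors of both points are landmarks, and then $Z\le\ell_x\ell_y/|x-y|^2$.

Let $0<\tau\le1$. Fix $y$ and an integer $j\ge0$, and consider the points $x\ne y$ with
$$2^j\ell_y\le\ell_x<2^{j+1}\ell_y\qquad\text{and}\qquad\ell_x\ell_y\ge\tau^2|x-y|^2.$$
They are at mutual distance at least $2^j\ell_y$ and lie in the ball $B(y,2^{(j+1)/2}\ell_y/\tau)$. If any such point exists, the radius of this ball is at least $2^j\ell_y$. Covering it by balls of radius $2^j\ell_y/3$ shows that there are at most $A(5/\tau)^s2^{-js/2}$ such points. The sum over $j$ is at most $2A(5/\tau)^s$.

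Sum over $y$, allow both orders of the pair, and add the exceptional pairs. This gives
$$\mathbb P(Z\ge\tau^2)\le\frac{6A}{m}\Big(\frac5\tau\Big)^s=\Big(\frac{\tau_0}\tau\Big)^s,\qquad\tau_0=5\Big(\frac{6A}m\Big)^{1/s}.$$
Therefore
$$\mathbb E\min\{1,Z\}^2\le\int_0^\infty4\tau^3\min\{1,(\tau_0/\tau)^s\}\,d\tau=\frac s{s-4}\,\tau_0^4.$$
Together with (7) and (1), this proves the theorem. $\square$
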